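# Decomposition-Invariant Pairwise Conditional Gradient Can Fail to Converge, with Line Search or with Any Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The decomposition-invariant pairwise Frank-Wolfe method of Garber and Meshi (2016) converges linearly on simplex-like polytopes when its step sizes are suitably chosen powers of two. In practice it is run with line search, for which Bashiri and Zhang (2017) pointed out that no guarantee is known. We show that no such guarantee exists. For a strongly convex quadratic on the four-dimensional cube, the method converges to a non-optimal point. In higher dimensions this happens with condition number arbitrarily close to one. The failure extends to $k$-simplices, to path, matching and spanning tree polytopes, and to kernel SVM training. Beyond simplex-like polytopes, the search direction itself can fail. We give a Euclidean projection problem in $\mathbb{R}^4$, and a problem on a polytope with twelve binary vertices, where *no* sequence of feasible step sizes approaches the optimum.

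## 1 Introduction

The Frank-Wolfe algorithm [FW, 1] minimizes a convex function over a polytope through a sequence of linear problems. For strongly convex objectives, away-steps and pairwise steps give it a linear rate [2–4]. The methods of [3, 4] store the iterate as a convex combination of vertices, and their rates do not improve when the solution is sparse.

Garber and Meshi [5] removed both drawbacks on simplex-like polytopes (SLPs). Their pairwise method (PFW) takes the away vertex from the smallest face containing the iterate, so it stores no decomposition. They proved a sparsity-dependent rate for a pre-defined dyadic step size (PFW-1), but used line search (PFW-2) in their experiments. Bashiri and Zhang [6] identified two gaps: PFW-2 has no analysis, and the analysis of PFW-1 is confined to SLPs. They avoided both by switching to an away-step method (AFW).

Later work has improved the step sizes and the alternatives. Wirth, Peña and Pokutta [7] gave a dyadic rule for SLPs that needs only a curvature constant. Garber [8] gave a parameter-free dyadic rule, and obtained a sparsity-dependent rate on general polytopes using different directions. Line search is sometimes listed among the linearly convergent choices for PFW [9, §5.1]. To our knowledge, however, two questions have remained open. *Does PFW-2 converge? Can some step size make PFW converge on every polytope?*

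This paper answers both in the negative (Table 1).

| Domain and objective | PFW-2 | PFW, other step sizes | Away-step methods |
|---|---|---|---|
| SLP | **can fail** (Thm. 1) | linear [5, 7, 8] | linear [6, 8] |
| SLP, rational quadratic | **converges, but has no uniform rate** (Prop. 1, Thm. 2) | linear | linear |
| General polytope, even with binary vertices | **can fail** | **all can fail on one instance** (Thm. 3) | linear [6–8] |

Table 1: Decomposition-invariant methods for smooth, strongly convex objectives. Bold entries are new.

First, PFW-2 can stall on the unit cube while removing an arbitrarily small fraction of the initial error (§3.1). The objective is quadratic, the run starts at a vertex, and every oracle answer is unique.

Second, even Euclidean projection onto $[0,1]^4$ can take arbitrarily many iterations to reach constant accuracy, on open sets of inputs (§3.2). Matching convergence results show that the dimension, the conditioning and the irrational data of the first example cannot be improved (§3.3).

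Third, on general polytopes the optimum can be unreachable by pairwise steps, even if all step sizes are chosen with full knowledge of the problem (§3.4). This failure is stable under perturbations of the objective. The change of direction made in [6, 8] is therefore necessary.

Finally, we transfer the failure of PFW-2 to the standard application domains, including the SVM formulation used in [6] (§4).

Stalling through ever shorter steps is the classical *jamming* of feasible direction methods [10, 11]. Those examples concern other direction rules. Jamming is impossible for the pairwise method of [4], whose "swap steps" only move weights among finitely many atoms. The examples of [12] are also of a different kind: there the iterates of plain FW oscillate, but the objective values converge to the optimum.

## 2 Preliminaries and Algorithms

We minimize a $\beta$-smooth, $\alpha$-strongly convex function $f$ over a polytope $\mathcal P$ of diameter $D$. Write $\kappa=\beta/\alpha$, let $\mathbf x^*$ be the minimizer, and set $h_t=f(\mathbf x_t)-f(\mathbf x^*)$. The $i$-th coordinate of $\mathbf x$ is $x(i)$, and $\mathcal F(\mathbf x)$ is the smallest face of $\mathcal P$ containing $\mathbf x$. An SLP is a polytope $\{\mathbf x\in[0,1]^n: C\mathbf x=\mathbf d\}$ whose vertices are binary.

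---

**Algorithm 1:** Decomposition-invariant Pairwise Frank-Wolfe (PFW) [5, 6]

Let $\mathbf x_1$ be a vertex of $\mathcal P$. For $t=1,2,\ldots$, unless $\mathbf x_t$ is optimal:

1. **FW-oracle.** Find a vertex $\mathbf v_t^+$ minimizing $\langle\nabla f(\mathbf x_t),\cdot\rangle$ over $\mathcal P$.
2. **Away-oracle.** Find a vertex $\mathbf v_t^-$ maximizing $\langle\nabla f(\mathbf x_t),\cdot\rangle$ over $\mathcal F(\mathbf x_t)$.
3. Set $\mathbf d_t=\mathbf v_t^+-\mathbf v_t^-$, and choose $\eta_t\ge0$ such that $\mathbf x_{t+1}=\mathbf x_t+\eta_t\mathbf d_t\in\mathcal P$.

---

PFW-2 chooses the feasible $\eta_t$ that minimizes $f(\mathbf x_{t+1})$. As in [6], a step is *bad* if $\eta_t$ is the largest feasible step, and *good* otherwise. The algorithm commutes with invertible affine maps. We use two immediate properties.

**Property 1** ([6]). *If $\mathbf x$ is a convex combination of points of $\mathcal P$, then every point with positive weight lies in $\mathcal F(\mathbf x)$.*

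**Property 2.** *Let $\mathcal P=[0,1]^n$, and suppose $\nabla f(\mathbf x_t)$ has no zero entry. Then both oracle answers are unique. We have $d_t(i)=-\operatorname{sign}\partial_i f(\mathbf x_t)$, unless $x_t(i)$ already sits at the bound in that direction, in which case $d_t(i)=0$.*

## 3 Analysis

### 3.1 Failure of Line Search (PFW-2) on the Unit Cube

By Property 2, all moving coordinates have the same speed, however small their partial derivatives are. Suppose three coordinates have values $(A,B,0)$ with $0<A<B$. If the positive ones fall and the zero one rises, a bad step produces $(0,B-A,A)$. This is a step of Euclid's subtractive algorithm. When $B/A$ is the golden ratio, it repeats forever with summable step lengths. A fourth coordinate then never reaches its target.

**Theorem 1.** *For every integer $N\ge20$ there is a strongly convex quadratic on $[0,1]^4$ such that PFW-2, started at $\mathbf x_1=\mathbf 0$, has unique oracle answers and satisfies*

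$$\|\mathbf x_t\|_\infty\le \frac6N\qquad\text{and}\qquad h_t\ge\Big(1-\frac{12}{N}\Big)h_1>0\qquad\text{for all }t. \tag{1}$$

*The same holds on a cube of dimension at most $4N$ for a quadratic with $\kappa\le1+1/N$.*

*Proof.* Let $r=(\sqrt5-1)/2$, so that $r+r^2=1$ and $\sqrt5=2r+1$. Put

$$a=\frac2{N+1},\qquad \bar y=(2+r)a<\frac14,\qquad (\lambda_1,\lambda_2,\lambda_3)=(N,\ \sqrt5N-1,\ 1).$$

Write points as $(z_1,z_2,z_3,y)$.

**The trajectory.** The intended run begins as follows.

| $t$ | $\mathbf x_t$ | $\mathbf d_t$ | $\eta_t$ |
|---|---|---|---|
| 1 | $(0,0,0,0)$ | $(1,0,0,1)$ | $a$ |
| 2 | $(a,0,0,a)$ | $(-1,1,0,1)$ | $ra$ |
| 3 | $(r^2a,\ ra,\ 0,\ (1+r)a)$ | $(-1,-1,1,1)$ | $r^2a$ |

For $t\ge3$ it satisfies

$$\{z_1,z_2,z_3\}=\{r^{t-1}a,\ r^{t-2}a,\ 0\},\qquad y=\bar y-r^{t-3}a. \tag{2}$$

At such a point the two positive $z_i$ fall, the other two coordinates rise, and $\eta_t=r^{t-1}a$. This is the largest feasible step. It yields (2) for $t+1$, because $r^{t-2}-r^{t-1}=r^t$ and $r^{t-3}-r^{t-1}=r^{t-2}$.

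**The objective.** Define the affine functions $w=\bar y-y$ and $e=w-(z_1+z_2+z_3)$, and the quadratics

$$f_0=\frac12\sum_{i=1}^3\lambda_iz_i^2+\frac12(y-2)^2,\qquad q=(2z_2+3z_3)\,e-(z_1+z_2+z_3)\,w+\psi(y).$$

Here $\psi$ is a polynomial of degree at most two, chosen so that

$$\langle\nabla q(\mathbf x_2),\mathbf d_1\rangle=\langle\nabla q(\mathbf x_3),\mathbf d_2\rangle=0. \tag{3}$$

Such a $\psi$ exists, since (3) prescribes $\psi'$ at the two distinct points $a$ and $(1+r)a$.

Set $f=f_0+\delta q$. We impose finitely many upper bounds on $\delta>0$, all independent of $t$. The first is that $f$ be strongly convex. It remains to check that PFW-2 follows the trajectory.

**The directions.** For small $\delta$, we have $\partial_yf=y-2+\delta\,\partial_yq<0$ on the whole cube. For the other coordinates,

$$\frac{\partial f}{\partial z_i}=\lambda_iz_i+\delta\big(k_ie-w-2z_2-3z_3\big),\qquad (k_1,k_2,k_3)=(0,2,3). \tag{4}$$

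Take $\delta<1/12$.

- At $\mathbf x_1$ we have $e=w=\bar y$, so (4) equals $\delta\bar y\,(-1,1,2)$.
- At $\mathbf x_2$ we have $e=ra$ and $w=(1+r)a$. So (4) equals $a\,\big(N-\delta(1+r),\ \delta(r-1),\ \delta(2r-1)\big)$, with signs $(+,-,+)$.
- For $t\ge3$, (2) gives $e=0$ and $w>0$, so the bracket in (4) lies in $[-4w,-w]$. The derivative is thus negative when $z_i=0$. When $z_i>0$ it is positive, since $\lambda_iz_i\ge r^2w>w/3$.

In each case Property 2 gives the intended $\mathbf d_t$, with unique oracle answers.

**The step sizes.** Using $\sqrt5r-r^2=1$, we get

$$\langle\nabla f_0(\mathbf x_2),\mathbf d_1\rangle=(N+1)a-2=0,\qquad \langle\nabla f_0(\mathbf x_3),\mathbf d_2\rangle=Na(\sqrt5r-r^2)+a-2=0.$$

By (3) the same identities hold for $f$. So the first two line searches return $\mathbf x_2$ and $\mathbf x_3$.

For $t\ge3$, consider the directional derivative at the end of the step. The falling coordinates contribute nonpositive terms to that of $f_0$, so

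$$\langle\nabla f_0(\mathbf x_{t+1}),\mathbf d_t\rangle\le(\max_i\lambda_i)\,r^2a+\bar y-2<2\sqrt5\,r^2-\frac74<-\frac1{25}.$$

Choose $\delta$ so that $\delta\|\nabla q\|_1<1/25$ on the cube. Then $f$ is still decreasing at the largest feasible step, and line search returns that step.

**The error.** All coordinates of the iterates are at most $\bar y<6/N$. Choose $\delta$ so that also $\delta|q|\le a/4$ on the cube. Then

$$f(\mathbf x_1)-f(\mathbf x_t)\le2-\tfrac12(2-\bar y)^2+\tfrac a2<6a<\frac{12}N,\qquad h_1\ge f(\mathbf 0)-f(0,0,0,1)\ge\frac32-\frac a2>1.$$

This proves (1).

**The condition number.** Replace $z_i$ by $n_i=\lceil\lambda_i\rceil$ coordinates $z_{ij}$. Replace $\lambda_iz_i^2$ by $(\lambda_i/n_i)\sum_jz_{ij}^2$, and evaluate $q$ at the three group means and $y$. The dimension is at most $(1+\sqrt5)N+2\le4N$.

At points that are constant on each group, the new objective equals $f$, and its derivative in $z_{ij}$ is $n_i^{-1}\partial f/\partial z_i$. By Property 2 the run is therefore the same, with repeated coordinates. For $\delta=0$ the condition number is $\lceil\lambda_2\rceil/\lambda_2<1+1/N$, and this strict bound persists for small $\delta$. $\square$

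### 3.2 No Uniform Rate, Even for Euclidean Projection

Theorem 1 relies on an exact irrational ratio. The next result needs no exact relation among the data.

**Theorem 2.** *Let $f(\mathbf x)=\frac12\|\mathbf x-\mathbf p\|^2$ on $[0,1]^4$, where*

$$0<p_1<p_2<0.01,\qquad 0.3<p_3<0.4,\qquad 0.7<p_4<0.8.$$

*Then PFW-2, started at $\mathbf 0$, has $h_t>1/400$ for all $t\le\dfrac1{10(p_1+p_2)}$.*

*Proof.* Let $b=(p_1+p_2)/2$ and $B=(p_3+p_4)/2$, and note that $p_1<b<p_2<2b$. When all four coordinates move, the unconstrained optimal step is $\|\mathbf x_t-\mathbf p\|_1/4$.

The first step has direction $\mathbf 1$ and length $(B+b)/2$, which lies in $(p_2,p_3)$. The second has direction $(-1,-1,1,1)$ and length $(B-b)/2$. Hence $\mathbf x_3=(b,b,B,B)$.

From now on the last two coordinates approach their targets from a common distance $\Delta_t$, with $\Delta_3=(p_4-p_3)/2>0.15$. While $\Delta_t>1/20$, the unconstrained step exceeds $1/40>2b$. So the first two coordinates follow

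$$(b,b)\to(0,2b)\to(2b,0)\to(0,2b)\to\cdots$$

through bad steps of length at most $2b$. For $3\le t\le1/(20b)$, induction gives $\Delta_t\ge\Delta_3-2b(t-3)>1/20$, and so $h_t\ge\Delta_t^2>1/400$. The cases $t\le2$ follow because $h_t$ is non-increasing. $\square$

**Example 1.** For $\mathbf p=(10^{-12},\,2\cdot10^{-12},\,0.35,\,0.75)$, PFW-2 needs more than $3\cdot10^{10}$ iterations to reach error $1/400$. In general the count is exponential in the bit length of $\mathbf p$, although $\kappa=1$ and the polytope is fixed. This rules out every bound of the kind proved in [4–8], whatever condition number of the polytope it uses.

### 3.3 Tightness of Theorem 1

Jamming is the only way in which PFW-2 can fail. The proofs for this subsection are in Appendix A.

**Lemma 1.** *If PFW-2 runs forever and $h_t\not\to0$, then all but finitely many steps are bad, $\sum_t\eta_t<\infty$, and $\mathbf x_t$ converges to a non-optimal point $\bar{\mathbf x}$.*

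**Proposition 1.** *PFW-2 converges to $\mathbf x^*$ in each of the following cases:*

*a) $\mathcal P$ is an SLP and $f$ is a quadratic with rational coefficients;*

*b) $\mathcal P=[0,1]^n$ with $n\le3$;*

*c) $\mathcal P=[0,1]^n$ and $f(\mathbf x)=\frac12\|\mathbf x-\mathbf p\|^2$, with no $p_i$ in $\{0,1\}$.*

*Moreover, if PFW-2 fails on an SLP, then $\langle\nabla f(\bar{\mathbf x}),\cdot\rangle$ has more than one minimizing vertex.*

Thus Theorem 1 uses the smallest possible cube. Its irrational data, and its tie in the limit, are unavoidable. Apart from the degenerate targets excluded in c), $\kappa=1$ cannot be attained on the cube. The instances of Theorem 2 fall under c), and under a) when $\mathbf p$ is rational, so convergence in those cases comes with no uniform rate.

### 3.4 Failure of All Step Sizes on General Polytopes

On SLPs, dyadic steps prevent the failures above [5, 8]. On general polytopes no step size rule can do so.

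**Theorem 3.** *In each of the following problems, the iterates of Algorithm 1 stay bounded away from $\mathbf x^*$, uniformly over all feasible step size sequences and all ways of breaking ties.*

*a) The objective is $f(\mathbf x)=\frac12\|\mathbf x-\mathbf p\|^2$ for any $\mathbf p$ with $\|\mathbf p-(-100,-100,200,0)\|_\infty\le1/3$, the domain is*

$$\mathcal P=\operatorname{conv}\{\mathbf 0,\ 20\mathbf e_1,\ 20\mathbf e_2,\ 2\mathbf e_3,\ (1,1,4,0),\ (1,1,0,\pm100)\}\subset\mathbb R^4,$$

*and $\mathbf x_1=(1,1,0,100)$. Here $\|\mathbf x_t-\mathbf x^*\|\ge2$ for all $t$.*

*b) The domain is an explicit polytope with twelve vertices in $\{0,1\}^{16}$, and $\mathbf x_1$ is one of them. The objective is any strongly convex function whose gradient is uniformly close enough to that of an explicit strongly convex quadratic.*

*In both cases $\mathbf x^*$ is a vertex and is the unique minimizer of $\langle\nabla f(\mathbf x^*),\cdot\rangle$ over $\mathcal P$.*

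So neither maximal sparsity nor strict complementarity helps.

Both parts come from one construction. Two very poor vertices $\mathbf u_1,\mathbf u_2$ attract the away-oracle, but a pairwise step away from either one puts weight on the other. Two poles $\mathbf w_\pm$ ensure that full steps cannot bypass this trap.

**The construction.** Let $\mathbf u_1,\ldots,\mathbf u_n$ be a basis of $\mathbb R^n$, and let $\xi_i(\mathbf z)$ be the coordinates of $\mathbf z$ in this basis. Let $\mathbf b,\mathbf m\in\mathbb R^n$ have all $\xi_i\ge0$ and $\xi_1,\xi_2>0$. Suppose that linear functions $L,c$ and a number $\theta$ satisfy:

- **(A1)** $L(\mathbf u_i)\ge1$ for all $i$, $\ L(\mathbf m)\le1$, and $L(\mathbf b)\le L(\mathbf u_1)=L(\mathbf u_2)$.
- **(A2)** $c(\mathbf z)>c(\mathbf b)+1$ for $\mathbf z\in\{\mathbf 0,\mathbf m,\mathbf u_1,\ldots,\mathbf u_n\}$.
- **(A3)** $|c(\mathbf z)-c(\mathbf m)|<\theta-1$ for $\mathbf z\in\{\mathbf 0,\mathbf b,\mathbf u_3,\ldots,\mathbf u_n\}$, and $c(\mathbf u_i)-c(\mathbf m)>\theta+1$ for $i=1,2$.

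Write points of $\mathbb R^{n+1}$ as $(\mathbf z,\tau)$, identify $\mathbf z$ with $(\mathbf z,0)$, and put $\mathbf w_\pm=(\mathbf m,\pm1)$. Define

$$V=\{\mathbf 0,\mathbf b,\mathbf u_1,\ldots,\mathbf u_n,\mathbf w_+,\mathbf w_-\},\qquad\mathcal P=\operatorname{conv}V.$$

The point $\mathbf w_+$ is a vertex, being the unique maximizer of $\tau$.

**Lemma 2.** *Let $\Gamma\ge\theta$. Suppose that*

$$\big|\langle\nabla f(\mathbf z,\tau),(\mathbf z',\tau')\rangle-c(\mathbf z')-\Gamma\tau\tau'\big|\le\tfrac12\qquad\text{for all }(\mathbf z',\tau')\in V \tag{5}$$

*holds at $(\mathbf z,\tau)=(\mathbf b,0)$ and at every $(\mathbf z,\tau)\in\mathcal P$ with $L(\mathbf z)\le1$. Then $\mathbf x^*=\mathbf b$, it uniquely minimizes $\langle\nabla f(\mathbf b),\cdot\rangle$ over $\mathcal P$, and $L(\mathbf b)>1$. However, every run of Algorithm 1 from $\mathbf w_+$ has $L(\mathbf z_t)\le1$ for all $t$.*

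*Proof.* Call $c(\mathbf z')+\Gamma\tau\tau'$ the *score* of $(\mathbf z',\tau')\in V$. The poles have scores $c(\mathbf m)\pm\Gamma\tau$, and every other point of $V$ has score $c(\mathbf z')$. By (5), two points whose scores differ by more than one are ordered in the same way by the gradient.

At $(\mathbf b,0)$, (A2) shows that $\mathbf b$ uniquely minimizes $\langle\nabla f(\mathbf b),\cdot\rangle$. Hence $\mathbf b$ is a vertex and is optimal. By (A2) it also lies outside $\operatorname{conv}\{\mathbf 0,\mathbf u_1,\ldots,\mathbf u_n\}$, so $L(\mathbf b)\ge\sum_i\xi_i(\mathbf b)>1$.

Define

$$\mu_i(\mathbf z,\tau)=\xi_i(\mathbf z)-|\tau|\,\xi_i(\mathbf m).$$

Each $\mu_i$ is concave and nonnegative on $V$, hence nonnegative on $\mathcal P$. Let

$$\mathcal T=\big\{(\mathbf z,\tau)\in\mathcal P:\ L(\mathbf z)\le L(\mathbf m),\ \text{ and }\ (\mu_1+\mu_2>0\ \text{ or }\ \Gamma|\tau|\ge\theta)\big\}.$$

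Since $\mathbf w_+\in\mathcal T$, it suffices to show that no pairwise step leaves $\mathcal T$.

Take $\mathbf x=(\mathbf z,\tau)\in\mathcal T$. The hypotheses are symmetric in the poles, so assume $\tau\ge0$. By (A1),

$$\mathbf x=\tau\mathbf w_++\sum_i\mu_i\mathbf u_i,\qquad \tau+\sum_i\mu_i\le\tau+L(\mathbf z)-\tau L(\mathbf m)\le\tau+(1-\tau)L(\mathbf m)\le1.$$

Placing the remaining weight on $\mathbf 0$ gives a convex combination. By Property 1, $\mathcal F(\mathbf x)$ contains $\mathbf u_i$ if $\mu_i>0$, and contains $\mathbf w_+$ if $\tau>0$.

*The FW-oracle.* By (A2), it returns $\mathbf b$ or $\mathbf w_-$, and it returns $\mathbf b$ if $\tau=0$. By (A3), it returns $\mathbf w_-$ if $\Gamma\tau\ge\theta$.

*The away-oracle.* If $\Gamma\tau<\theta$, then $\mu_1+\mu_2>0$, so $\mathcal F(\mathbf x)$ contains $\mathbf u_1$ or $\mathbf u_2$. Their scores exceed $c(\mathbf m)+\theta+1$, while all others are below $c(\mathbf m)+\theta$. So the oracle returns $\mathbf u_1$ or $\mathbf u_2$.

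If $\Gamma\tau\ge\theta$, then $\mathcal F(\mathbf x)$ contains $\mathbf w_+$, whose score is at least $c(\mathbf m)+\theta$. Every other point except $\mathbf u_1,\mathbf u_2$ has score below $c(\mathbf m)+\theta-1$. So the oracle returns $\mathbf w_+$, $\mathbf u_1$ or $\mathbf u_2$.

Up to exchanging the indices 1 and 2, only three directions remain. By (A1), none of them increases $L$. Consider any feasible step $\eta>0$.

- **Direction $\mathbf b-\mathbf u_1$.** Here $\tau$ is unchanged, and $\mu_2$ grows by $\eta\,\xi_2(\mathbf b)>0$.
- **Direction $\mathbf w_--\mathbf u_1$, with $\tau>0$.** Here $\mu_2$ grows by $(\eta+\tau-|\tau-\eta|)\,\xi_2(\mathbf m)>0$.
- **Direction $\mathbf w_--\mathbf w_+$, with $\Gamma\tau\ge\theta$.** Here $\mathbf z$ is unchanged. Either $\Gamma|\tau|\ge\theta$ still holds, or $|\tau|$ has decreased and $\mu_2$ has therefore grown.

In every case the new point lies in $\mathcal T$. $\square$

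*Proof of Theorem 3.* In both parts take $\theta=10.5$ and $\Gamma=100$.

**a)** Let $n=3$ and

$$\mathbf u_1=20\mathbf e_1,\quad \mathbf u_2=20\mathbf e_2,\quad \mathbf u_3=2\mathbf e_3,\quad \mathbf b=(1,1,4),\quad \mathbf m=(1,1,0).$$

Take $L(\mathbf z)=(z_1+z_2+z_3)/2$ and $c(\mathbf z)=z_1+z_2-2z_3$. On these five points, $L$ takes the values $10,10,1,3,1$, and $c$ takes the values $20,20,-4,-6,2$. So (A1)–(A3) hold.

After scaling the last axis and the objective, the stated problem has

$$f(\mathbf z,\tau)=\tfrac1{200}\|(\mathbf z,100\tau)-\mathbf p\|^2.$$

Write $\mathbf p=(-100,-100,200,0)+(\boldsymbol\pi,\pi_4)$. The expression inside the absolute value in (5) is $\langle\mathbf z-\boldsymbol\pi,\mathbf z'\rangle/100-\pi_4\tau'$. We must bound it for $\mathbf z=\mathbf b$, and for $\mathbf z\ge\mathbf 0$ with $\|\mathbf z\|_1\le2$.

If $\tau'=0$, its magnitude is at most $(40+20/3)/100<1/2$. At the poles it is at most $(2+2/3)/100+1/3<1/2$. So Lemma 2 applies. The third coordinate of every iterate is at most 2, while that of $\mathbf x^*$ is 4.

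**b)** Let $n=8$, and let $\mathbf u_i$ be the indicator vector of $\{i,\ldots,i+4\}$ modulo 8. These vectors form a basis. Indeed, their circulant matrix has eigenvalues $1+\omega+\cdots+\omega^4$ with $\omega^8=1$, and none vanishes because $\gcd(5,8)=1$.

Put $\mathbf b=\mathbf 1=\frac15\sum_i\mathbf u_i$ and $\mathbf m=\mathbf b/2$. Define $(L,c)$ to be $(2,3)$ on $\mathbf u_1,\mathbf u_2$, and $(1,-16)$ on the other basis vectors. Then $(L,c)$ equals $(2,-18)$ at $\mathbf b$ and $(1,-9)$ at $\mathbf m$. So (A1)–(A3) hold. Take

$$f(\mathbf z,\tau)=c(\mathbf z)+50\tau^2+\|\mathbf z\|^2/40.$$

The left side of (5) is $\langle\mathbf z,\mathbf z'\rangle/20\le2/5$ on all of $\mathcal P$, so (5) survives small perturbations of the gradient. Finally, the injective linear map

$$(\mathbf z,\tau)\mapsto\big(\mathbf z+\tfrac\tau2\mathbf 1,\ \mathbf z-\tfrac\tau2\mathbf 1\big)$$

sends the twelve points of $V$ into $\{0,1\}^{16}$. $\square$

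## 4 Application to Structured Polytopes and Kernel Binary SVM

Say that PFW-2 *fails on* $\mathcal P$ if $\inf_th_t>0$ for some strongly convex quadratic and some initial vertex, with all oracle answers unique.

### 4.1 Faces and $k$-Simplices

**Lemma 3.** *If PFW-2 fails on a face $\mathcal G$ of $\mathcal P$, then it fails on $\mathcal P$.*

*Proof.* Extend the objective to a strongly convex quadratic on the ambient space. Add $M\sigma$, where $\sigma$ is affine, zero on $\mathcal G$, and positive at all vertices outside $\mathcal G$. Gradients are bounded on $\mathcal G$. So for large $M$, the FW-oracle at any point of $\mathcal G$ returns a vertex of $\mathcal G$. The away-oracle and line search are unchanged there, and so is the run. The optimal value can only decrease. $\square$

The main examples in [6] are the $k$-simplex $\mathcal P_k=\{\mathbf x\in[0,1]^n:\mathbf 1^\top\mathbf x=k\}$ and its relaxation $\mathcal Q_k$, where $\mathbf 1^\top\mathbf x\le k$.

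**Lemma 4.** *PFW-2 fails on $\mathcal P_4\subset\mathbb R^8$ and on $\mathcal P_2\times\mathcal P_2\subset\mathbb R^4\times\mathbb R^4$.*

*Proof.* With $f$ the four-dimensional objective of Theorem 1, define the strongly convex quadratic

$$F(\mathbf x,\mathbf x')=f\big((\mathbf x-\mathbf x'+\mathbf 1)/2\big)+\tfrac12\|\mathbf x+\mathbf x'-\mathbf 1\|^2.$$

For $\mathcal P_2\times\mathcal P_2$, place two of the pairs $(x(i),x'(i))$ in each factor.

At $(\mathbf x_t,\mathbf 1-\mathbf x_t)$ we have $F=f(\mathbf x_t)$ and $\nabla F=\frac12(\mathbf g,-\mathbf g)$, where $\mathbf g=\nabla f(\mathbf x_t)$ has no zero entry. The FW-oracle selects the member of each pair with negative derivative. The away-oracle preserves the binary pairs, and selects the member with positive derivative in every other pair. So the oracles return $(\mathbf v_t^\pm,\mathbf 1-\mathbf v_t^\pm)$, and the run from $(\mathbf 0,\mathbf 1)$ reproduces that of Theorem 1. $\square$

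**Corollary 1.** *PFW-2 fails on $\mathcal P_k$ and $\mathcal Q_k$ whenever $4\le k\le n-4$. It also fails on every polytope with a face affinely isomorphic to $[0,1]^4$.*

*Proof.* Fixing coordinates exhibits $\mathcal P_4\subset\mathbb R^8$ as a face of $\mathcal P_k$, which is in turn a face of $\mathcal Q_k$. Apply Lemma 3 to Lemma 4 and to Theorem 1. $\square$

**Example 2.** Each of the following has a face affinely isomorphic to $[0,1]^4$.

- Any product of at least four polytopes of positive dimension: take a product of four edges.
- The path polytope of four diamonds in series: it is itself such a cube.
- The Birkhoff polytope of order at least 8: use four diagonal $2\times2$ blocks.
- The spanning tree polytope of $K_n$ for $n\ge6$: fix an edge, let four other vertices attach to either end, and attach the rest to one end.

### 4.2 The Reduced Convex Hull SVM

The SVM formulation used in [6], due to [13], is

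$$\text{(RC-Hull)}\qquad\min\ \tfrac12\|A\mathbf u-B\mathbf v\|^2\qquad\text{s.t.}\quad\mathbf u\in\mathcal P_K,\ \mathbf v\in\mathcal P_K.$$

The columns of $A$ and $B$ are the feature vectors of the two classes, and $A\mathbf u-B\mathbf v$ is the normal of the classifier. In [6], PFW-2 was observed to perform much like AFW with line search on this problem.

**Corollary 2.** *There is an RC-Hull instance with $K=2$, eight examples and a positive definite kernel matrix, on which PFW-2 converges to a classifier whose normal is not parallel to the optimal one.*

*Proof.* Write the objective of Lemma 4 as $\frac12\|R(\boldsymbol\zeta-\boldsymbol\zeta_0)\|^2$ plus a constant, where $\boldsymbol\zeta=(\mathbf u,\mathbf v)$ and $R$ is invertible. Set

$$(A,-B)=\begin{pmatrix}R-\tfrac14R\boldsymbol\zeta_0\mathbf 1^\top\\ \mathbf 1^\top\end{pmatrix}.$$

The columns are linearly independent, so the kernel matrix is positive definite. On the domain $\mathbf 1^\top\boldsymbol\zeta=4$, so the RC-Hull objective differs from $F$ by a constant. The limiting and optimal normals are therefore distinct. Both have last entry 4, so they are not parallel. $\square$

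## 5 Future Work

These are worst-case results, and they are compatible with the good empirical record of PFW-2. The slow convergence of Theorem 2 and the non-convergence of Theorem 3 occur on open sets of objectives. On SLPs, Proposition 1a excludes non-convergence on an open set of quadratics. We do not know whether it can occur on a set of positive measure. It also remains to characterize the polytopes on which some step size rule makes PFW converge. That class contains all SLPs, but not all polytopes with binary vertices.

## A Proofs

*Proof of Lemma 1.* Let $h=\lim_th_t>0$ and $G_t=-\langle\nabla f(\mathbf x_t),\mathbf d_t\rangle$. Since $\mathbf x_t\in\mathcal F(\mathbf x_t)$, convexity gives

$$G_t\ge\langle\nabla f(\mathbf x_t),\mathbf x_t-\mathbf v_t^+\rangle\ge h_t\ge h.$$

Put $\hat\eta=h/(\beta D^2)$. By smoothness, any feasible step $\eta\le\hat\eta$ decreases $f$ by at least $\eta h/2$. If $\hat\eta$ is feasible, line search therefore decreases $f$ by at least $\hat\eta h/2$, which can happen only finitely often.

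At all other times the largest feasible step is below $\hat\eta$. The directional derivative is then negative on the whole feasible interval. So the step is bad and decreases $f$ by at least $\eta_th/2$. Hence $\sum_t\eta_t<\infty$, and $\mathbf x_t$ converges to a point with error $h$. $\square$

*Proof of Proposition 1.* Suppose that PFW-2 does not converge to $\mathbf x^*$, so Lemma 1 applies. Every $\eta_t$ is positive, because $\mathbf v_t^-\in\mathcal F(\mathbf x_t)$ and $G_t>0$. On an SLP we have $\mathbf d_t\in\{-1,0,1\}^n$. A bad step is *blocked* by a moving coordinate that arrives at 0 or 1.

a) Line search on a rational quadratic keeps the iterates rational. Let $Q$ be a common denominator of the coordinates of an iterate after which all steps are bad. A bad step from $Q^{-1}\mathbb Z^n$ has length in $Q^{-1}\mathbb Z$ and stays on this grid, as in the feasibility argument of [5]. So $\eta_t\ge1/Q$ from then on, contradicting summability.

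b) Since $\bar{\mathbf x}$ is not optimal, some coordinate $j$ has $\partial_jf(\bar{\mathbf x})\ne0$ and is not at the bound in its descent direction. For large $t$ this coordinate cannot block, which leaves at most two candidates.

Once $\eta_t<1$, no coordinate can block twice in a row, so the two candidates alternate. The one that blocks step $t$ leaves its bound in step $t+1$ and returns to it in step $t+2$. Thus $\eta_{t+2}=\eta_{t+1}$ for all large $t$, contradicting summability.

c) Some coordinate $i$ arrives infinitely often at the same bound, which by symmetry we take to be 0. It must also leave that bound, so $\partial_if=-p_i\le0$ there, and hence $p_i>0$. A step that returns it to 0 starts from $x_t(i)=\eta_t$ and needs $x_t(i)-p_i\ge0$. So $\eta_t\ge p_i$ infinitely often, a contradiction.

For the last claim, suppose that $\mathbf v$ uniquely minimizes $\langle\nabla f(\bar{\mathbf x}),\cdot\rangle$. Then $\mathbf v_t^+=\mathbf v$ for all large $t$. From then on, each coordinate $i$ can move only toward $v(i)$, and it stays there once it arrives. So at most $n$ further steps are bad, contradicting Lemma 1. $\square$
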